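# On the Computational Cost of Estimating Doppler Functions from Randomly Placed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hall, Kerkyacharian and Picard (1999) showed that block thresholding recovers a curve of smoothness $s$, overlaid by Dopplers $|x-\xi|^\beta\cos(|x-\xi|^{-\alpha})$, at the rate for the smooth curve alone, provided $2s\nu<1$, where $\nu=\alpha/(2\beta+1)$. Exhaustive search needs no such proviso. We show, under a standard hypothesis, that fast estimators do need one. The hypothesis is that finding approximately shortest independent vectors in a worst-case lattice takes exponential time on a quantum computer. Let the design be uniformly random, or a grid randomly perturbed on a scale between $n^{-C}$ and $n^{-1}$. If an estimator runs in time $n^C$ and has mean squared error $O(n^{-\rho})$ at the design points for all sums of two Dopplers, then $\rho\nu=O\{C\log(2+\nu)\}$. Exhaustive search matches this bound up to the logarithm. Under the same hypothesis and designs, adaptation to $\alpha$ is therefore impossible in polynomial time, although it is statistically free. For one sinusoid of frequency at most $n^\kappa$ we obtain a bound that is sharp in order under the uniform design. On an exact grid, the bound for Dopplers is false.

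*Key words and phrases:* Adaptivity, computational lower bound, convergence rate, Doppler function, hidden periodicity, lattice, nonparametric regression, random design.

## 1. Introduction

Wavelet estimators are valued for being both nearly optimal and fast. Hall, Kerkyacharian and Picard (1999), henceforth HKP, asked how much irregularity they can absorb before their convergence rate deteriorates. The leading example was a function of smoothness $s$ plus Dopplers $|x-\xi|^\beta\cos(|x-\xi|^{-\alpha})$. Put
$$\nu=\alpha/(2\beta+1).$$
HKP proved that block thresholding retains the rate $n^{-\rho}$, with $\rho=2s/(2s+1)$, if $\rho<1/(1+\nu)$. They worked with an equispaced design, and their Remark 4.7 describes the extension to random designs.

This condition looks like an artefact of wavelets. A Doppler has four parameters, and least squares fits a fixed number of Dopplers with error $O(n^{-1}\log n)$ whatever the value of $\nu$. One would expect some better fast method to remove the condition.

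We show that for random designs this expectation is wrong, unless worst-case lattice problems have quantum algorithms far faster than any now known. With time $n^C$ available, the best exponent $\rho$ for sums of two Dopplers lies between constant multiples of $C/\nu$ and $C(\log\nu)/\nu$, for $C\ge3$ and large $\nu$. Thus the exponent of HKP is, up to a factor of order $\log\nu$, the best that any given polynomial running time can deliver. Each class has a nearly parametric minimax rate, yet every polynomial-time estimator converges more slowly than $n^{-0.01}$ on one of them.

The same argument applies to the classical problem of a hidden periodicity. For one sinusoid of frequency at most $n^\kappa$, observed at uniformly random points, the best exponent attainable in a given polynomial time decreases exponentially in $\kappa$. By contrast, if the statistician may choose the design points then time polynomial in the logarithm of the frequency range suffices (Chen, Kane, Price and Song (2016)).

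Computational lower bounds in statistics usually rest on a growing dimension. See Berthet and Rigollet (2013) and Brennan, Bresler and Huleihel (2018) for reductions from planted clique, and Song, Zadik and Bruna (2021) for periodic regression functions and lattices. Work on chirps has concentrated on algorithms, such as that of Candès, Charlton and Helgason (2008).

The closest earlier results are those of Regev (2004) and Brakerski, Langlois, Peikert, Regev and Stehlé (2013). They encode an $N$-dimensional lattice problem in a single frequency, whose logarithm is at least of order $N\log N$. Lattice problems can be solved in time $2^{O(N)}$, so a bound against time $n^C$ needs $N$ at least of order $\log n$. Those reductions therefore need frequencies $n^{c\log\log n}$, which no fixed Doppler class supplies at a detectable energy. For signals of constant amplitude this limitation is real, because of the algorithms of Bleichenbacher (2000) and Blum, Kalai and Wasserman (2003).

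Our reduction uses frequencies of size $2^{O(N)}$ and signals whose amplitude is a small negative power of $n$. It climbs a tower of lattices with cyclic quotients, and the estimator supplies each step. Between steps we use the quantum sampling lemma of Regev (2009). Overlattices appear in Becker, Gama and Joux (2014) and Gama, Izabachène, Nguyen and Xie (2016). Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021) iterate an oracle to obtain an analogous bound for the $k$-SUM problem. We know of no earlier bound of the present kind for a fixed parametric family of functions of one variable.

The model is set out in Section 2. Section 3 isolates the property of a function class that makes it hard, and gives two examples. The results and their limitations are in Section 4, and the proofs are in Section 5.

## 2. Model and Estimators

We observe pairs $(X_m,Y_m)$ with
$$Y_m=g(X_m)+\epsilon_m,\qquad 1\le m\le n,\tag{2.1}$$
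where the $\epsilon_m$ are independent $N(0,1)$ variables, independent of the design. With $U_m$ independent and uniform on $[0,1]$, we consider three designs:

- (U) the uniform design, $X_m=U_m$;
- (P) the perturbed grid, $X_m=m/n-n^{-\lambda}U_m$, for a fixed integer $\lambda\ge1$;
- (E) the exact grid, $X_m=m/n$.

Write $\langle f,h\rangle_n=n^{-1}\sum_m f(X_m)h(X_m)$, and let $\|\cdot\|_n$ be the associated norm. We use the same notation for vectors of length $n$. An estimator has *exponent* $\rho\in(0,1]$ over a class $\mathcal G$ if
$$\sup_{g\in\mathcal G}E\|\hat g-g\|_n^2=O(n^{-\rho}).$$
Integrated loss is treated in Remark 4.2.

An estimator *runs in time* $n^C$ if a randomized program, given the binary expansions of the data, returns the $n$ fitted values within $n^C$ steps for all large $n$. The fitted values need not come from a member of $\mathcal G$. In lower bounds $C$ is a positive integer, and under (P) we require $C\ge\lambda$. Then, under (U) or (P), each $X_m$ is uniform on an interval $I_m$ of length at least $n^{-C}$.

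We describe algorithms in exact arithmetic, and take the constants defining the function classes to be rational. Only uniform and normal variables, elementary functions and comparisons are used. The at most $n^C$ digits that an estimator reads can therefore be produced in time $n^{O(C)}$, with exponentially small probability of error.

## 3. The Classes of Functions

Fix $C$, a number $\mu>0$ and a rational $\rho\in(0,1]$, and put $b=\rho/8$. Assume design (U) or (P). A class $\mathcal G$, possibly depending on $n$, has *property* $\Pi(\rho,\mu,C)$ if for large $n$ there are functions $\eta,\phi,\Psi$ on $[0,1]$, and an interval $\mathcal J\subseteq[0,1]$, satisfying the following conditions uniformly in $k$.

(i) For each integer $1\le k\le n^\mu$ there is $g_k\in\mathcal G$ with
$$\sup_x\big|g_k(x)-\eta(x)\cos\{2\pi k\Psi(x)+\phi(x)\}\big|=O(n^{-2}).$$

(ii) We have $|\eta|\le n^{-b}$, and $\eta=O(n^{-2})$ outside $\mathcal J$. Also $\|\eta\|_n=O_p(n^{-3b})$, and $P(\|g_k\|_n\ge cn^{-3b})\to1$ for some $c>0$.

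(iii) The function $\Psi$ is smooth and maps $\mathcal J$ monotonically onto an interval with integer endpoints. Call the preimage of $[j,j+1]$, for integer $j$, a *period*. Each period has length $O(n^{-C-2})$, and on it $|\Psi'|$ is constant up to a factor $1+O(n^{-2})$.

(iv) The functions $\eta,\phi,\Psi,\Psi^{-1}$ and the endpoints of $\mathcal J$ are given by fixed elementary formulae in $x$ and $n$.

**Example 3.1.** *Sinusoids.* Let $S(\kappa)$ consist of the functions $A\cos(2\pi kx)$ with $|A|\le1$ and integer $1\le k\le n^\kappa$. Take $\eta=n^{-3b}$, $\phi=0$, $\Psi(x)=n^{C+2}x$ and $\mathcal J=[0,1]$. Each $I_m$ contains a diverging number of periods, so the last part of (ii) follows from Chebyshev's inequality. Hence $S(\kappa)$ has property $\Pi(\rho,\mu,C)$ if $\kappa\ge\mu+C+2$.

**Example 3.2.** *Dopplers.* Let $D(\alpha,\beta,\tau,A)$, with $A>0$, consist of the restrictions to $[0,1]$ of
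$$\sum_{j=1}^\tau A_j|x-\xi_j|^{\beta_j}\cos(|x-\xi_j|^{-\alpha_j}),$$
where $|A_j|\le A$, $0\le\alpha_j\le\alpha$, $0\le\beta\le\beta_j\le\bar\beta$ and $-1\le\xi_j\le2$. This is the class in Example 3.2 of HKP, with compact parameter ranges so that its members are bounded. The constant $\bar\beta$ is arbitrary, and $\tau$ is fixed.

Let $F(s,R)$ be the set of functions bounded by $R$ that lie, on every interval $I\subseteq[0,1]$, within $R|I|^s$ of a polynomial of degree at most $s$. For suitable $R$ it contains any given ball of $B_{s\infty\infty}$. Write $DF$ for the set of sums of a member of $D(\alpha,\beta,\tau,A)$ and a member of $F(s,R)$.

The slowly oscillating part of a single Doppler gives a first indication of its location. In the difference of two nearly coincident Dopplers that part cancels, and only a burst of high frequency remains.

**Proposition 3.1.** *If $\rho\nu\ge4(\mu+C+5)$ then $D(\alpha,\beta,2,A)$ has property $\Pi(\rho,\mu,C)$.*

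## 4. Main Results

Let $L=B\mathbb Z^N$ be the lattice generated by the columns of a nonsingular rational matrix $B$, whose bit length is bounded by a fixed power of $N$. Let $\lambda_j(L)$ be the smallest radius of a centred ball containing $j$ linearly independent vectors of $L$. By SIVP we mean the problem of finding, given any such $B$, a set of $N$ linearly independent vectors of $L$ with lengths at most $N^2\lambda_N(L)$. An algorithm solves SIVP if it succeeds with probability at least $2/3$ on every input of sufficiently large dimension.

Our first theorem is unconditional.

**Theorem 4.1.** *There are absolute constants $K_0,\delta_0>0$ for which the following holds. Assume design* (U) *or* (P). *Let $\delta\in(0,\delta_0]$ be rational, and let $\mathcal G$ have property $\Pi(\rho,\mu,C)$ with*
$$\mu=40\,\delta^{-1}\log_2\{1/(\rho\delta)\}.\tag{4.1}$$
*If some estimator runs in time $n^C$ and has exponent $\rho$ over $\mathcal G$, then a quantum algorithm solves SIVP in time $2^{K_0C\delta N}$.*

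All algorithms for SIVP known to us, classical or quantum, take time exponential in $N$. The assumption that this is necessary is a standard one in lattice cryptography:

> **(L)** There is $c_0>0$ such that no quantum algorithm solves SIVP in time $2^{c_0N}$.

Below, $K$ denotes a constant depending only on $c_0$.

**Theorem 4.2.** (*Dopplers.*)

(a) *Under any of the three designs, and for $0<\rho\le1$, some estimator runs in time $n^{2+6\tau\rho(1+\nu)}$ and has maximal risk $O(n^{-\rho}+n^{-1}\log n)$ over $D(\alpha,\beta,\tau,A)$. If $\rho=2s/(2s+1)$ then the same holds over $DF$.*

(b) *Assume* (L), *design* (U) *or* (P), *and $\tau\ge2$. If an estimator runs in time $n^C$ and has exponent $\rho$ over $D(\alpha,\beta,\tau,A)$, then*
$$\rho\,\nu\le K\,C\log(2+\nu).\tag{4.2}$$

(c) *Fix all parameters of $DF$ except $\alpha$. Under the assumptions of* (b), *no polynomial-time estimator has exponent $2s/(2s+1)$ over $DF$ for every $\alpha$. However, for any easily computed sequence $C_n\to\infty$, there is such an estimator that runs in time $n^{C_n}$.*

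**Theorem 4.3.** (*Sinusoids.*) *Least squares has maximal risk $O(n^{-1}\log n)$ over $S(\kappa)$.*

(a) *Under design* (U), *some estimator runs in time $n(\log n)^{O(1)}$ and has exponent $2^{-4\kappa-4}$ over $S(\kappa)$.*

(b) *Assume* (L), *and design* (U) *or* (P). *If an estimator runs in time $n^C$ and has exponent $\rho$ over $S(\kappa)$, then*
$$\rho\le2C\exp\{-\kappa/(KC)\}.$$

**Remark 4.1.** *Sharpness.* Under the assumptions of Theorem 4.2(b), and for fixed $\rho<1$ and $\tau$, the least time needed for the rate $n^{-\rho}$ is $n^C$ with $C$ between constant multiples of $\nu/\log\nu$ and $\nu$, as $\nu\to\infty$. We do not close this gap.

For sinusoids there is no such gap. Under (L) and (U), for each fixed $C\ge2$, the best exponent satisfies $\log(1/\rho)\asymp\kappa$ as $\kappa\to\infty$. The upper bounds in both theorems use known methods: a grid search, and the collision method of Bleichenbacher (2000) and Blum, Kalai and Wasserman (2003). Our contribution is the lower bounds.

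**Remark 4.2.** *Integrated loss.* Assume (U). Suppose that $\int E(\hat g-g)^2=O(n^{-\rho})$ uniformly over a class, and that $\hat g$ can be evaluated at any point in time $n^C$. Compute it from each half of the sample, and evaluate it on the other half. The result has exponent $\rho$ in our sense and runs in time $n^{C+2}$. So under (U) the lower bounds hold also for the loss used by HKP.

**Remark 4.3.** *The hard functions.* The functions used for Theorem 4.2(b) have only one unknown parameter, a common shift of the two singularities. These lie just to the left of $[0,1]$. The functions oscillate much faster than the mean sampling rate. We prove nothing about chirps whose frequency stays below that rate.

**Remark 4.4.** *Randomness of the design.* A perturbation of the grid by any fixed negative power of $n$ is enough for (4.2). Some perturbation is necessary, as the next result shows. It is obtained by fitting short blocks of data separately.

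**Proposition 4.1.** *Under design* (E), *if $\nu\ge1$, some estimator runs in time $n^2$ and has exponent $\nu^{-2/3}/(40\tau)$ over $D(\alpha,\beta,\tau,A)$.*

For large $\nu$ this exponent violates (4.2). Hence, under (L), moving the design points by known amounts of order $n^{-100}$ can worsen the best rate attainable in a given polynomial time. Whether polynomial-time adaptation is possible on the exact grid remains open.

## 5. Proofs

**Proof of Theorem 4.1.** Let $N$ be large, assume $\delta\le1/9$, and put
$$n=\lceil2^{\delta N}\rceil,\qquad J=\lceil8/b\rceil,\qquad w_0=\tfrac19b^2\log n,\qquad\theta=b\delta/10.$$
Let $q$ be the least prime with $q-1\ge\theta^{-5}$, and put $M=q^N$. The numbers $J,\theta,q$ do not depend on $N$. Using $J\le9/b$, $q\le3\theta^{-5}$ and (4.1), we obtain
$$n^8\le2^N\le M\le n^\mu,\quad J<q,\quad J\theta\le1,\quad Jw_0\le b\log n,\quad\pi\theta^2N\le w_0.\tag{5.1}$$

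*Part (a): A test built from the estimator.* A *source* is the law of a pair $(a,\vartheta)$, where $\vartheta$ is an angle and $a$ takes each value in $\{0,\ldots,M-1\}$ with probability $M^{-1}\{1+O(n^{-8})\}$. It is *periodic* if, for some integer $k$ and some $w\in[0,w_0]$,
$$E(e^{il\vartheta}\mid a)=\exp(2\pi ilka/M-l^2w/2)+O(n^{-8}),\qquad1\le|l|\le J.\tag{5.2}$$
It is *flat* if these conditional expectations are all $O(n^{-8})$. The implied constants in these definitions are absolute.

**Lemma 5.1.** *There is a randomized test that uses $n$ independent pairs from a source, runs in time $n^{O(C)}$, accepts periodic sources and rejects flat ones. Its error probability tends to zero uniformly.*

**Proof.** We first construct the design. Draw $X_m'$ uniformly from $I_m$. If $X_m'\notin\mathcal J$, put $X_m=X_m'$. Otherwise, with $U_m'$ uniform on $[0,1]$, put
$$X_m=\Psi^{-1}\big\{\lfloor\Psi(X_m')\rfloor+(a_m+U_m')/M\big\}.\tag{5.3}$$
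This preserves the probability of each period. By (iii), the density of $X_m$ on a period is constant up to a factor $1+O(n^{-2})$. The periods containing an endpoint of $I_m$ have probability $O(n^{-2})$. So the law of $X=(X_1,\ldots,X_n)$ is within $O(n^{-1})$ of the true design in total variation. If $X_m\in\mathcal J$ then $X_m$ determines $a_m$, and the law of $\vartheta_m$ given $X_m$ is its law given $a_m$.

Next we construct responses. The device of simulating one experiment from another by a nearly positive signed kernel is that of Lou, Bresler and Pananjady (2024). A *guess* is a pair $(k_0,w')$, where $k_0\in[0,M)$ is a multiple of $\lfloor M/n^2\rfloor$, and $w'\in[0,w_0]$ is a multiple of $n^{-2}$. There are at most $n^5$ guesses. We do the following for each, keeping the same $X$.

Write $\cos^j\psi=\sum_{|l|\le j}c_{jl}e^{il\psi}$, where the $c_{jl}$ are nonnegative and sum to one. Define
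$$T_j(\psi)=\sum_{|l|\le j}c_{jl}\,e^{l^2w'/2}e^{il\psi},\qquad\psi_m=\vartheta_m-2\pi k_0a_m/M+\phi(X_m),$$
and $\eta_m=\eta(X_m)I(X_m\in\mathcal J)$. Let $\varphi$ be the standard normal density and $H_j$ the Hermite polynomials, and put
$$p_m(y)=\varphi(y)\sum_{j=0}^J(\sqrt2\,\eta_m)^j\,T_j(\psi_m)\,H_j(y)/j!\,.$$
This real function integrates to one. By (ii) and (5.1),
$$|\eta_m|^je^{j^2w'/2}\le n^{-jb/2},\qquad j\le J.\tag{5.4}$$
Hence $p_m/\varphi$ lies in $[\fr12,\frac32]$ for $|y|\le\log n$, and the integral of $|p_m|$ over $|y|>\log n$ is $O(n^{-8})$. Draw $V_m$, by rejection, from $p_m$ restricted to $|y|\le\log n$ and renormalized. Its conditional density is within $O(n^{-8})$ of $p_m$ in $L_1$.

With new standard normal variables $Z_m$, set
$$Y_m=(V_m+Z_m)/\sqrt2,\qquad Y_m'=(V_m-Z_m)/\sqrt2.$$
Run the estimator on $(X,Y)$, and compute $\widehat S=\langle Y',\hat g\rangle_n/\|\hat g\|_n$, taken as zero if $\hat g=0$. The test accepts if $\widehat S>n^{-7b/2}$ for some guess. Its running time is $n^{O(C)}$.

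To analyse it, recall that $\varphi(y-z)=\varphi(y)\sum_jz^jH_j(y)/j!$ and $\int|H_j|\varphi\le(j!)^{1/2}$. Therefore
$$\int\Big|\varphi(y-z)-\varphi(y)\sum_{j=0}^Jz^jH_j(y)/j!\Big|\,dy=O(n^{-8})\quad\text{for }|z|\le2n^{-b}.\tag{5.5}$$

Suppose the source is periodic. For some guess, $|w-w'|\le n^{-2}$ and $k\equiv k_0+k'\pmod M$ with $1\le k'\le M/n^2$. If $X_m\in\mathcal J$, then (5.3) shows that $k'\Psi(X_m)$ and $k'a_m/M$ differ by at most $n^{-2}$ modulo one. By (5.2), (5.4), (i) and (ii),
$$E\{\eta_m^jT_j(\psi_m)\mid X_m\}=g_{k'}(X_m)^j+O(n^{-2}),\qquad j\le J.$$
By (5.5), the law of $V_m$ given $X_m$ is within $O(n^{-2})$ of $N\{\sqrt2\,g_{k'}(X_m),1\}$. Thus, up to $O(n^{-1})$ in total variation, $Y$ and $Y'$ are two conditionally independent response vectors from (2.1), with $g=g_{k'}$. In that model, $\|\hat g-g\|_n=O_p(n^{-4b})$, and so
$$\widehat S\ge\|g\|_n-2\|\hat g-g\|_n-O_p(n^{-1/2})=\|g\|_n-O_p(n^{-4b}).$$
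By (ii), the test accepts with probability tending to one.

Suppose the source is flat. For every guess,
$$E\{\eta_m^jT_j(\psi_m)\mid X_m\}=\eta_m^jc_{j0}+O(n^{-8}).$$
Here $\eta_m^jc_{j0}$ is the $j$th moment, given $X_m$, of $G_m=\eta_m\cos\Theta_m$, where the $\Theta_m$ are independent uniform angles. By (5.5), given $X$ and up to $O(n^{-7})$ in total variation, we may take
$$Y_m=G_m+\epsilon_m,\qquad Y_m'=G_m+\epsilon_m',$$
with independent standard normal errors. Since $G_m$ is symmetric,
$$|E(Y_m'\mid X,Y_m=y)|=\frac{|E\{G_m\sinh(G_my)e^{-G_m^2/2}\mid X\}|}{E\{\cosh(G_my)e^{-G_m^2/2}\mid X\}}\le\eta_m^2|y|.$$

The event $\|\eta\|_n\le n^{-3b}\log n$ is common to all guesses, and has probability tending to one. For each guess, $\max|Y_m|\le\log n$ except with probability $O(n^{-7})$. On these events, the mean of $\widehat S$ given $(X,Y,\hat g)$ is at most $n^{-4b}\log^2n$, by the Cauchy–Schwarz inequality.

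Under this conditioning the $Y_m'$ are independent, and each is a bounded variable plus an independent normal. So $\widehat S$ exceeds its conditional mean by $n^{-1/2}\log n$ with probability $O(n^{-7})$. As $4b\le\frac12$, both quantities are $o(n^{-7b/2})$. Summing over the guesses proves the lemma.

*Part (b): One step of the tower.* Let $\Lambda^*$ be the dual of a lattice $\Lambda\subset\mathbb R^N$. Let $\mathcal N(\Lambda,r)$ be the distribution on $\Lambda$ with masses proportional to $\exp(-\pi|v|^2/r^2)$. A *decoder of radius $d$* for $\Lambda$ is a circuit that returns the nearest point of $\Lambda$ to any input within distance $d$ of $\Lambda$. Inputs are rational, with bit length bounded by a power of $N$ large enough for all calls made below.

We use the following published results.

**(F1)** If $r\lambda_1(\Lambda)\ge N^{1/2}$ then $\sum_{z\in\Lambda\setminus\{0\}}e^{-\pi r^2|z|^2}\le2^{-N}$ (Micciancio and Regev (2007), Lemma 3.2).

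**(F2)** Given a basis of $\Lambda$, a number $d<\lambda_1(\Lambda)/2$ and oracle access to a decoder of radius $d$, a polynomial-time quantum algorithm samples from $\mathcal N(\Lambda^*,r)$ with $r=(N/2)^{1/2}/d$. The error in total variation is $O(2^{-c_1N})$ for an absolute $c_1>0$ (Regev (2009), Lemma 3.14 and its proof).

**(F3)** If $r\lambda_1(L^*)\ge(2N)^{1/2}$ then, except with exponentially small probability, $N^2$ independent draws from $\mathcal N(L,r)$ span $\mathbb R^N$ and all have length at most $rN^{1/2}$ (Regev (2009), Lemma 2.5 and Corollary 3.16, combined with (F1)).

**(F4)** Let $\|B\|$ be the greatest length of a column of $B$. A basis of $L$ with $\|B\|\le2^N\lambda_N(L)$ can be found in polynomial time (Lenstra, Lenstra and Lovász (1982)). Given $N$ independent vectors of $L$ of length at most $h$, so can a basis with $\|B\|\le N^{1/2}h$ (Micciancio and Goldwasser (2002), Lemma 7.1).

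**Lemma 5.2.** *Let $\Lambda'=\Lambda+\mathbb Zu$, where $u$ is known and has order $M$ modulo $\Lambda$. Let $d\le\lambda_1(\Lambda')/3$ and $r=(N/2)^{1/2}/d$. From a decoder of radius $d$ for $\Lambda$, and $nN^{O(1)}$ independent draws from $\mathcal N(\Lambda^*,r)$, we can construct a decoder of radius $\theta d$ for $\Lambda'$, with probability at least $1-2^{-N}$. It takes $n^{O(C)}$ steps and makes one call to the given decoder.*

**Proof.** Let $v$ have law $\mathcal N(\Lambda^*,r)$. Let $a$ be the integer $Mv^\top u$, reduced modulo $M$. Put $\Gamma(\mathcal S)=\sum_{z\in\mathcal S}e^{-\pi r^2|z|^2}$. Poisson's summation formula gives $E\exp(2\pi iv^\top x)=\Gamma(\Lambda+x)/\Gamma(\Lambda)$. Hence, for any vector $f$,
$$E\{I(a=a_0)e^{2\pi iv^\top f}\}=\frac1{M\,\Gamma(\Lambda)}\sum_{j=0}^{M-1}e^{-2\pi ija_0/M}\,\Gamma(\Lambda+ju+f).$$
The cosets $\Lambda+ju$ partition $\Lambda'$. If $|f|\le d$ then $|z+f|\ge|z|/2$ for every nonzero $z\in\Lambda'$. Also $(r/2)\lambda_1(\Lambda')\ge N^{1/2}$. By (F1), the nonzero points of $\Lambda'$ contribute at most $2^{-N}$ to the sum in total, and $\Gamma(\Lambda)\le1+2^{-N}$. Therefore
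$$E\{I(a=a_0)e^{2\pi iv^\top f}\}=M^{-1}\{e^{-\pi r^2|f|^2}+O(2^{-N})\},\qquad|f|\le d.\tag{5.6}$$

Consider an input $y=z+x$, with $z\in\Lambda+ku$ and $|x|\le\theta d$. Put $\vartheta=2\pi v^\top y$. Modulo $2\pi$, this equals $2\pi ka/M+2\pi v^\top x$. Apply (5.6) with $f=lx$ for $|l|\le J$. By (5.1), the source $(a,\vartheta)$ is periodic, with this $k$ and with
$$w=2\pi r^2|x|^2\le\pi\theta^2N\le w_0.$$

We find $k$ one base-$q$ digit at a time, as in Applebaum, Cash, Peikert and Sahai (2009). Suppose that $k$ is known modulo $q^j$, and let $k_1$ be one of the $q$ candidates for $k$ modulo $q^{j+1}$. With $c$ uniform on $\{0,\ldots,q-1\}$, form the pair
$$\big(a+cq^{N-j-1}\bmod M,\ \ \vartheta-2\pi k_1a/M\big).$$
In the main term of (5.2), this replaces $k$ by $k-k_1$ and introduces the factor
$$q^{-1}\sum_{c=0}^{q-1}\exp\{-2\pi il(k-k_1)c/q^{j+1}\}.$$
The factor is one if $k_1$ is correct. Otherwise it is zero for all $1\le|l|\le J$, because $q$ is a prime exceeding $J$. So Lemma 5.1 identifies the digit. Once $k$ is known, we apply the given decoder to $y-ku$ and add $ku$ to the result.

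Suppose inputs have at most $P=N^{O(1)}$ bits. Repeat each test a large multiple of $P+N$ times, independently, and take the majority. For any one input the probability of any error is then at most $2^{-P-N-1}$. The draws $v$ and the other random bits do not depend on $y$, so we may fix them once. With probability at least $1-2^{-N}$, the resulting deterministic circuit is correct on all inputs simultaneously.

*Part (c): Construction of the tower.* Let $B$ be a basis of $L$ with $\|B\|>N^2\lambda_N(L)$. We show how to halve $\|B\|$.

Let $e_1,\ldots,e_N$ be the coordinate vectors. Define the integer matrix $Q$ by $Qe_j=qe_j-e_{j+1}$, with $e_{N+1}=0$. The group $\mathbb Z^N/Q\mathbb Z^N$ has order $\det Q=M$, and is generated by $e_1$. As an operator in the supremum norm, $Q^{-1}$ has norm at most $(q-1)^{-1}$.

Let $T$ be the least integer with $(q-1)^{4T/5}\ge6N^{3/2}$. Since $\theta\ge(q-1)^{-1/5}$, for large $N$ we have
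$$(q-1)^T\le N^2,\qquad\{(q-1)\theta\}^T\ge6N^{3/2}.\tag{5.7}$$
For $0\le j\le T$, define
$$\Lambda_j=(B^\top)^{-1}Q^{T-j}\mathbb Z^N,\qquad d_j=\theta^j(q-1)^T/(3\|B\|).$$
Then $\Lambda_0\subset\cdots\subset\Lambda_T=L^*$, and each quotient $\Lambda_{j+1}/\Lambda_j$ is cyclic of order $M$, with a known generator.

A nonzero vector of $L^*$ has a nonzero integer product with at least one of any $N$ independent vectors of $L$. So $\lambda_1(L^*)\ge1/\lambda_N(L)$. By (5.7), it follows that
$$d_j\le\lambda_1(L^*)/3\le\lambda_1(\Lambda_{j'})/3\quad\text{for all }j,j'.\tag{5.8}$$

If $|x|\le d_0$ then each coordinate of $(Q^{-1})^{T}B^\top x$, where the exponent $T$ denotes a power, is at most $\frac13$ in absolute value. Rounding coordinates therefore gives a decoder of radius $d_0$ for $\Lambda_0$. Given a decoder of radius $d_j$ for $\Lambda_j$, fact (F2) supplies the draws required by Lemma 5.2. That lemma then gives a decoder of radius $d_{j+1}$ for $\Lambda_{j+1}$. Both steps are justified by (5.8).

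After $T$ steps we have a decoder for $L^*$ of radius $d_T\ge2N^{3/2}/\|B\|$. Apply (F2) once more. By (5.8) and (F3), we obtain $N$ independent vectors of $L$ of length at most
$$N/d_T\le\|B\|/(2N^{1/2}).$$
By (F4), they yield a basis whose columns have length at most $\|B\|/2$.

*Part (d): Completion of the proof.* Start from the basis given by (F4), and carry out Part (c) $N$ times. Halt each routine at its time bound, and change the current basis only when a shorter one is returned. If at any stage $\|B\|\le N^2\lambda_N(L)$, this remains true. Until then $\|B\|$ is halved at each stage. So the final basis solves SIVP.

Each decoder calls its predecessor once, so all the decoders take $n^{O(C)}$ steps. In total we use $nN^{O(1)}\le n^2$ draws from (F2), and each needs $N^{O(1)}$ calls to a decoder. The accumulated sampling error is $O(n^22^{-c_1N})$. It tends to zero if $\delta\le\delta_0=\min(1/9,c_1/3)$, and so do the other probabilities of failure. The total time is $n^{O(C)}\le2^{K_0C\delta N}$, with $K_0$ absolute. This proves Theorem 4.1.

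**Proof of Proposition 3.1.** Put
$$t=n^{-4b/(2\beta+1)},\qquad u=x+t,\qquad\chi(x)=(t/u)^{\alpha+1},\qquad\Delta=t^{\alpha+1}/\alpha.$$
Then $t\ge n^{-1/2}$, and by assumption
$$t^\alpha=n^{-\rho\nu/2}\le n^{-2(\mu+C+5)}.\tag{5.9}$$
Let $h(u)=u^\beta\cos(u^{-\alpha})$, $A_0=2^{-\beta}n^{-b}$ and $y_k=2\pi kn^{C+4}\Delta$. Define
$$g_k(x)=A_0\{h(u+y_k+\Delta)-h(u+y_k)\}.$$
For $k\le n^\mu$, both shifts $y=y_k$ and $y=y_k+\Delta$ are $O(n^{\mu+C+4}t^{\alpha+1})=o(t)$. So $g_k\in D(\alpha,\beta,2,A)$ for large $n$.

By Taylor's theorem, uniformly in $x\in[0,1]$,
$$(u+y)^{-\alpha}=u^{-\alpha}-(y/\Delta)\chi+O(y^2t^{-\alpha-2}),\qquad(u+y)^\beta=u^\beta+O(y/t).$$
Both remainders are $O(n^{-2})$, by (5.9). The identity $\cos(z-\chi)-\cos z=2\sin(\chi/2)\sin(z-\chi/2)$ now gives (i) and (iv), with
$$\eta=2A_0u^\beta\sin(\chi/2),\qquad\Psi=n^{C+4}\chi,\qquad\phi=\tfrac12(\pi+\chi)-u^{-\alpha},\qquad\mathcal J=\{\chi\ge n^{-2}\}.$$

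Since $\chi(0)=1$ and $\chi(1)<n^{-2}$, we have $\Psi(\mathcal J)=[n^{C+2},n^{C+4}]$. On $\mathcal J$, the derivative $|\Psi'|=(\alpha+1)\Psi/u$ is at least $\frac12n^{C+2}$, and is proportional to $\Psi^{(\alpha+2)/(\alpha+1)}$. This proves (iii).

Next, $0\le\eta\le A_0u^\beta\chi\le n^{-b}\chi$, which gives the first two statements in (ii). Since $\nu>1$, the function $A_0^2u^{2\beta}\chi^2$ is decreasing, and its integral is $O(n^{-2b}t^{2\beta+1})=O(n^{-6b})$. Its maximum divided by $n$ is of smaller order. So $E\|\eta\|_n^2=O(n^{-6b})$ under (U) or (P).

Finally, on $[0,t]$ we have $\eta\ge cn^{-b}t^\beta$. By (5.9), the phase $2\pi k\Psi+\phi$ has derivative $\{1+o(1)\}\alpha u^{-\alpha-1}$ there. This is constant up to a bounded factor, and of larger order than $n^C$. So the squared cosine of the phase exceeds $\frac12$ on a fixed proportion of every subinterval of $[0,t]$ of length at least $n^{-C}$.

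The number of design points in $[0,t]$ at which this happens is a sum of independent indicators, with mean at least a constant multiple of $nt$. By Chebyshev's inequality, $\|g_k\|_n^2\ge c'n^{-2b}t^{2\beta+1}=c'n^{-6b}$ with probability tending to one. This completes (ii).

**Proofs of Theorems 4.2(b) and 4.3(b).** We may assume that $\rho$ is rational. Fix a positive rational $\delta_1\le\min(\delta_0,c_0/K_0)$, and take $\delta=\delta_1/C$. Then (4.1) gives
$$4(\mu+C+5)\le K_1C\log(2C/\rho),$$
with $K_1$ depending only on $c_0$. By Theorem 4.1 and (L), the class in question cannot have property $\Pi(\rho,\mu,C)$.

For sinusoids, Example 3.1 then gives $\kappa\le K_1C\log(2C/\rho)$, which is Theorem 4.3(b). For Dopplers, Proposition 3.1 gives $\rho\nu\le K_1C\log(2C/\rho)$. Either $\rho\nu\le C$, or $C/\rho<\nu$ and the logarithm is at most $2\log(2+\nu)$. In both cases (4.2) follows.

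The upper bounds rest on a familiar property of least squares.

**Lemma 5.3.** *Suppose that $\|Y-\hat g\|_n\le\|Y-f\|_n$. Suppose also that $\hat g-f$ lies in one of $H$ subspaces of dimension at most $p$, which do not depend on the errors. Then*
$$E\|\hat g-g\|_n^2\le2E\|f-g\|_n^2+O\{(p+\log H)/n\}.$$

**Proof.** Let $W$ be the largest norm of the projection of $\epsilon$ onto one of the subspaces. Expanding the assumed inequality gives
$$\|\hat g-g\|_n^2-\|f-g\|_n^2\le2W(\|\hat g-g\|_n+\|f-g\|_n).$$
So $\|\hat g-g\|_n\le\|f-g\|_n+2W$. The chi-squared moment generating function gives $E\exp(nW^2/4)\le H2^{p/2}$, and Jensen's inequality completes the proof.

**Proof of Theorem 4.2(a) and (c).** Put $t=n^{-\rho/(2\beta+1)}$, so that $t\ge n^{-1}$. Place each of the $4\tau$ parameters on a grid of mesh $\zeta=n^{-\rho/2}t^{\alpha+1}$.

The design points within $2t$ of a singularity have expected proportion $O(t)$. At these points the corresponding Doppler and its grid approximation are both $O(t^\beta)$. At the other points, the derivatives with respect to the parameters are $O(t^{-\alpha-1})$. So some grid point approximates the sum of Dopplers with expected squared error $O(t^{2\beta+1}+n^{-\rho})=O(n^{-\rho})$.

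The grid has $O(\zeta^{-4\tau})=O(n^{6\tau\rho(1+\nu)})$ points. Least squares over it has the stated running time, and by Lemma 5.3 the stated risk. For $DF$, fit with each grid point a piecewise polynomial of degree $\lfloor s\rfloor$ on $\lceil n^{1/(2s+1)}\rceil$ equal intervals. Lemma 5.3 applies with $p=O(n^{1/(2s+1)})$. This proves (a).

The first statement in (c) follows from (b) on letting $\alpha$ grow, since $0\in F(s,R)$. For the second, use the same estimator with mesh $n^{-a_n}$ and range $0\le\alpha_j\le a_n$, where $a_n\to\infty$, $a_n=o(C_n)$ and $a_n\le\log n$. The grid has $n^{O(a_n)}$ points. For each fixed $\alpha$ it is eventually fine enough, and Lemma 5.3 applies with $\log H=O(\log^2n)$.

**Proof of the remainder of Theorem 4.3.** The bound for least squares is immediate from Lemma 5.3.

For (a), put $h=\lceil4\kappa\rceil+1$ and $\rho=2^{-h-2}$, so that $\rho\ge2^{-4\kappa-4}$. Let $M$ now be a product of $h$ distinct odd primes in $[n^{1/4},2n^{1/4}]$. The pairs $(a,Z)=(\lfloor MX_m\rfloor,Y_m)$ are independent, $a$ is uniform on $\mathbb Z_M$, and
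$$E(Z\mid a)=A'\cos(2\pi ka/M+\pi k/M),\qquad A'=A\{1+o(1)\}.$$

Fix one of the primes, $p$. We eliminate each of the others, $p'$, in turn. Take the first third of the current list. Match each of its pairs $(a,Z)$ with the first unused pair $(a',Z')$ in the rest of the list for which $a'\equiv a\pmod{p'}$. The new list consists of the pairs $(a-a',ZZ')$.

By Chernoff's bound, the supply of partners fails with probability smaller than any power of $n$. We may therefore analyse the procedure with an unlimited supply. If $a$ is uniform on a subgroup $G$ of $\mathbb Z_M$, then the new pairs are independent and identically distributed. Moreover $a-a'$ is uniform on $p'G$, and independent of $a$.

Let $A_j$ be the amplitude of the cosine before this step. Write the product of two cosines as a sum, and average over $a$ with $a-a'$ fixed. If the character $a\mapsto e^{2\pi ika/M}$ is nontrivial on $G$, then so is its square, because $M$ is odd. In that case
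$$E(ZZ'\mid a-a')=\tfrac12A_j^2\cos\{2\pi k(a-a')/M\}.$$
This always holds at the first step, which removes the phase offset. If the character is trivial at a later step, the same formula holds without the factor $\frac12$.

After $h-1$ steps we have of order $n$ independent pairs $(My/p,Z)$. Here $y$ is uniform on $\mathbb Z_p$, $EZ^2=O(1)$, and $E(Z\mid y)=A_*\cos(2\pi ky/p)$. If $A^2\ge n^{-\rho}$ then
$$A_*\ge c|A|^{2^{h-1}}\ge cn^{-1/16}.$$
For $0\le j<p/2$, the average of $Z\cos(2\pi jy/p)$ has variance $O(n^{-1})$. Its mean is at least $A_*/2$ if $j\equiv\pm k\pmod p$, and zero otherwise. The largest average thus determines $\pm k$ modulo $p$, except with probability $O(n^{-5/8})$.

Doing this for each $p$ gives at most $2^h$ candidates in $[1,n^\kappa]$, in time $n(\log n)^{O(1)}$. Fit the best of them by least squares, or return zero if there are none. Apply Lemma 5.3, with $f=g$ if $k$ is a candidate and $f=0$ otherwise. Then $E\|f-g\|_n^2=O(n^{-\rho})$ whatever the value of $A$, and (a) follows.

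**Proof of Proposition 4.1.** Put $\rho=\nu^{-2/3}/(40\tau)$, $t=n^{-\rho/(2\beta+1)}$, $l=\lceil n^{2\rho}\rceil$ and $r=\lceil2\rho\nu\rceil$. Divide the data into blocks of between $l$ and $2l$ consecutive points. Note that $l/(nt)=O(n^{-1/2})$.

To approximate $g$ on a block, discard each Doppler whose singularity is within $t$ of that block. The total squared error from doing so is $O(t^{2\beta+1})=O(n^{-\rho})$. For a remaining Doppler, the amplitude is constant on the block to within $O(n^{-1/2})$. Its phase differs from a polynomial of degree $r$ by
$$O(t^{-\alpha}n^{-(r+1)/2})=O(n^{-1/2}).$$

Write this polynomial in terms of the integer position $j\in[0,2l)$ within the block. Its coefficients then matter only modulo $2\pi$. Round them to mesh $l^{-r-1}$, and round the amplitude to mesh $l^{-1}$. This adds an error $O(l^{-1})$. The number of sums of $\tau$ such rounded signals is $O(l^{\tau\{(r+1)^2+1\}})$, and
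$$2\rho\tau\{(r+1)^2+1\}\le2\tau(8\rho^3\nu^2+9\rho)\le0.85.$$

Least squares over these sums, in each block separately, therefore runs in time $n^2$. By Lemma 5.3, applied to each block, its risk is
$$O(n^{-\rho}+n^{-1}+l^{-2}+l^{-1}\log n)=O(n^{-\rho}).$$
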